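# Truthful Prior-Independent Design is Worth a Fraction of a Bidder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one item to $n\ge2$ bidders whose values are i.i.d. from an unknown regular distribution. The second price auction guarantees a $1-1/n$ fraction of the optimal revenue, and Fu, Immorlica, Lucier and Strack (2015) showed that randomization guarantees slightly more. We determine the order of the best possible improvement. Write the best guarantee of a truthful auction as $1-1/(n+\Delta)$. We prove that $1/30\le\Delta<1$ for every $n$, and that $0.40<\Delta<0.52$ for all large $n$. The optimal guarantee is therefore $1-1/n+\Theta(1/n^2)$, and it is always below the guarantee of the second price auction in a market with one more bidder.

We also determine $\Delta$ up to absolute constant factors when the seller holds $s$ samples from the distribution, for all $n\ge2$ and all $s$. For example, $n^{0.99}$ samples are worth $\Theta(1)$ bidders, $n$ samples are worth $\Theta(\log^2 n)$ bidders, and halving the worst-case loss of the second price auction takes $\Theta(n^3)$ samples.

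## 1 Introduction

A seller who knows only that her $n$ bidders have i.i.d. regular values can run a second price auction (SPA). By Bulow and Klemperer (1996), she then loses at most a $1/n$ fraction of the revenue of the optimal auction of Myerson (1981). Fu et al. (2015) discovered that, for every $n$, she can lose strictly less by occasionally inflating the second highest bid. Their theorem leaves open how much there is to gain. It is consistent with a better auction losing $1/(2n)$, or $o(1/n)$. Such a gain may even look plausible, since a large market supplies many losing bids from which to learn.

This paper answers the question for truthful auctions. Write the best worst-case fraction of the optimal revenue, for a seller with $n\ge2$ bidders and $s$ independent samples, as
$$1-\frac1{n+\Delta(n,s)}.$$
Thus $\Delta$ measures how much larger a market must be before the SPA has the same guarantee in it. Without samples, we prove that
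$$\tfrac1{30}\le\Delta(n,0)<1\quad\text{for all }n\ge2,\qquad 0.40<\Delta(n,0)<0.52\quad\text{for all large }n.$$
The bound $\Delta<1$ is a prior-independent counterpart of the Bulow–Klemperer theorem: one more bidder improves the guarantee by more than any change of the auction does. The upper bounds cover all truthful randomized auctions, including those that are asymmetric, depend on the scale of the bids, or serve a lower bidder. They also determine the optimal guarantee to within $0.12/n^2$ for large $n$.

The reason for the upper bound is short. The SPA does worst on the distribution $F_0(v)=v/(1+v)$, whose virtual value is always $-1$. An auction can do better there only by sometimes keeping the item. Now condition $F_0$ on values below a cap. This changes the likelihood of every remaining bid profile by the same factor, but it makes virtual values near the cap positive. A suitable mixture over caps gives the highest bidder a total virtual value of exactly $+1$ at every profile. It follows that an auction with worst-case loss $L$ keeps the item under $F_0$ with probability at most $L$, which forces $L\ge1/(n+1)$.

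The auction achieving $0.40$ uses the bid of rank about $\sqrt n$ to estimate the scale of the market. With probability of order $1/n$ it imposes a random reserve at that scale, and it does so more often when the second highest bid is unusually low.

We then turn to samples, the other subject of Fu et al. For all $n\ge2$ and $s\ge1$ we show that $\Delta(n,s)=\Theta(D(n,s))$, with absolute constants, where
$$
D(n,s)=\begin{cases}
\left(\dfrac{\ln n}{\ln(1+n/s)}\right)^2,&1\le s\le n,\\[3mm]
\sqrt{s/n}\;\ln^2(2n^3/s),&n<s\le n^3,\\[1mm]
s^{1/3},&s>n^3.
\end{cases}\tag{1}
$$
Dhangwatnotai et al. (2015) showed that $\Delta(n,1)\ge1$. So a single sample is worth more than the best design without one, while $n^{0.99}$ samples are still worth only a constant number of bidders.

We do not determine the exact constant between $0.40$ and $0.52$, or prove that $\Delta(n,0)$ converges.

### Related Literature

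Work following Fu et al. has concentrated on two bidders. Allouah and Besbes (2020) raised the guarantee from $0.512$ to $0.519$ and proved an upper bound of $0.556$ under a technical condition on the auction. Hartline, Johnsen and Li (2020) optimized the random markup and obtained about $0.524$. We do not improve these two-bidder numbers. For general $n$, we know of no earlier result that determines even the coefficient of $1/n$. Hartline (2026) surveys the area.

Our upper bound averages over distributions, as in Yao's principle. The closest argument is the method of blends of Hartline and Johnsen (2021), who mix uniform distributions with different upper endpoints for two bidders and ask for extensions to more inputs. Truncations of $F_0$ are the familiar triangle distributions of this literature. Our auctions are lookahead auctions in the sense of Ronen (2001). Their analysis builds on the observation of Fu et al. that the SPA has revenue to spare unless the monopoly quantile is small.

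The third line of (1) is essentially known, and we prove it for completeness. Dhangwatnotai et al. (2015) obtain the rate up to a logarithm, using a guarded empirical reserve. For one buyer, Huang, Mansour and Roughgarden (2018) prove the matching impossibility by a testing argument, and Jin et al. (2026) give a sample bound without the $\log(1/\epsilon)$ factor. Our impossibility proofs with samples are also testing arguments. The first two lines of (1) appear to be new.

Anunrojwong, Balseiro and Besbes (2022) treat any number of bidders under a different criterion, additive regret with bounded values. Babaioff, Feng and Luo (2026) count the extra bidders needed to match the optimal revenue of the original market, whereas $\Delta$ compares guarantees. Non-truthful mechanisms whose equilibrium allocation depends on the prior (see Feng and Hartline, 2018) are outside our model.

## 2 Preliminaries

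**Revenue Curves.** A value drawn from $F$ is written $v(q)$, where the *quantile* $q$ is uniform on $(0,1]$ and $v(\cdot)$ is nonincreasing and left-continuous. The distribution is *regular* if its revenue curve $R(q)=qv(q)$ is concave and not identically zero. This permits an atom at the top of the support. Set $R(0)=R(0+)$. The *virtual value* is $\varphi=R'$. We write $q_*$ for a maximizer of $R$ on $[0,1]$ and $R_*=R(q_*)$. The smallest quantile among the $n$ bidders is $Q$. Positive and negative parts are denoted $z^+$ and $z^-$, so that $z=z^+-z^-$.

**Auctions and Guarantees.** An auction maps $n\ge2$ bids and $s\ge0$ samples measurably to allocation probabilities and payments, and does not depend on $F$. Values and samples are i.i.d. from $F$. We call the auction *truthful* if it is Bayesian incentive compatible and interim individually rational for every regular $F$. The auctions we construct are in fact dominant strategy incentive compatible and ex post individually rational.

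Let $\mathrm{OPT}$ be the supremum of the revenue obtainable when $F$ is known. The *loss* of an auction on $F$ is $1-\mathrm{Rev}/\mathrm{OPT}$, and its *worst-case loss* is the supremum over regular $F$. Let $L(n,s)$ be the infimum of the worst-case loss over truthful auctions, and put
$$\Delta(n,s)=1/L(n,s)-n.$$
This is nondecreasing in $s$. An auction with worst-case loss at most $(1-z)/n$, where $0\le z<1$, shows that $\Delta\ge nz$.

**Theorem 1** (Myerson, 1981; Bulow and Roberts, 1989). *Let $F$ be regular. In a Bayesian incentive compatible and interim individually rational auction, a bidder with interim allocation $x(q)$ pays at most $R(0)x(0+)+\int_0^1\varphi(q)x(q)\,dq$ in expectation. Equality holds if her lowest value has zero utility. Moreover, $\mathrm{OPT}=nR(0)+\mathbf E[\varphi(Q)^+]$.*

The term $R(0)$ is the boundary term in the usual integration by parts. It vanishes for bounded distributions.

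Posting the price $v(q)$ earns at least $v(q)(1-(1-q)^n)$, and $(1-q)^n\le1/(1+nq)$. Hence
$$R_*\sum_{i=0}^{n-1}(1-q_*)^i\le\mathrm{OPT}\le nR_*,\qquad v(q)\le\mathrm{OPT}\Big(1+\frac1{nq}\Big).\tag{2}$$

**The Two Sources of Loss.** Let $u$ be the probability that the item is unsold, given the bids and samples. A *lookahead auction* offers the item to a highest bidder at a finite price. The price is at least the second highest bid and depends only on the multiset of other bids, the samples, and random coins. Ties are broken uniformly, or equivalently by quantile.

**Lemma 2.** *For every truthful auction and regular $F$,*
$$\mathrm{OPT}-\mathrm{Rev}\ge\mathbf E[\varphi(Q)^+u]+\mathbf E[\varphi(Q)^-(1-u)].\tag{3}$$
*For a lookahead auction equality holds. In that case, with $\pi=\mathbf E[u\mid Q>q_*]$ (and $\pi=1$ if $q_*=1$),*
$$\mathbf E[\varphi(Q)^-(1-u)]\le R_*(1-q_*)^{n-1}(1-\pi),\tag{4}$$
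$$n\cdot\mathrm{loss}\le e^{-(n-1)q_*/2}(1-\pi)+\frac{n\,\mathbf E[\varphi(Q)^+u]}{\mathrm{OPT}}.\tag{5}$$

*Proof.* The virtual surplus is at most $(1-u)\varphi(Q)$, so Theorem 1 gives (3). A lookahead auction attains this surplus, gives the lowest value zero utility, and has $x(0+)=1$ whenever $R(0)>0$. So equality holds for it.

On $[q_*,1]$, the function $-\varphi$ is nondecreasing and has integral at most $R_*$, while the interim allocation $x$ is nonincreasing. Chebyshev's integral inequality gives
$$n\int_{q_*}^1(-\varphi)x\le\frac{R_*}{1-q_*}\,n\int_{q_*}^1x=\frac{R_*}{1-q_*}(1-q_*)^n(1-\pi),$$
which is (4). By (2) and the AM–GM inequality, $\mathrm{OPT}\ge nR_*(1-q_*)^{(n-1)/2}$. This gives (5). ∎

Both of our large-market bounds involve the function
$$\sigma(x)=\frac{1-e^{-x}}x-e^{-x}=x\int_0^1ye^{-xy}\,dy.$$

## 3 An Upper Bound for All Truthful Auctions

This section proves the following theorem.

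**Theorem 3.** *For every $n\ge2$, $\Delta(n,0)<1$. In particular, no truthful auction without samples guarantees $n/(n+1)$ of the optimal revenue for $n$ i.i.d. regular bidders. Moreover, $\limsup_n\Delta(n,0)<0.52$.*

Fix a truthful auction with worst-case loss $L$. We may assume $L\le1/n$, since the SPA achieves this.

Call $t=1/(1+v)$ the *level* of the value $v$, and let $T$ be the smallest level among the bidders. Under $F_0(v)=v/(1+v)$, levels are uniform on $(0,1]$. We write $\mathbf E_0$ for expectation under $F_0$ and set $p=\mathbf E_0[u]$. The revenue curve of $F_0$ is $1-q$, so $\varphi=-1$ and $\mathrm{OPT}=n$. By (3),
$$1-p\le nL,\qquad\text{and so}\qquad \frac1L-n\le\frac pL\ \text{ when }L>0.\tag{6}$$
This holds for any number of samples. For the rest of the section $s=0$, and our task is to bound $p$.

**Lemma 4.** *For every $b\in[0,1)$, $\mathbf E_0[u;\,T\ge b]\le L(1-b)^n$. Also,*
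$$p\le L-(1-L)\gamma_n,\qquad\text{where }\gamma_n=\mathbf E_0\Big[\frac{T^2}{1-T^2}\Big]\in(0,\infty).$$

*Proof.* The density of $T$ is $n(1-t)^{n-1}$, so $\gamma_n$ is finite. For $a\in(0,1)$, let $F_a$ be the distribution whose level is uniform on $[a,1]$. At level $t$, its quantile is $(t-a)/(1-a)$ and its revenue is $(t-a)(1/t-1)/(1-a)$. Its virtual value is therefore
$$\varphi_a(t)=a/t^2-1.$$
So $F_a$ is regular and bounded. Its bid profiles have density $(1-a)^{-n}\mathbf 1\{T\ge a\}$ with respect to those of $F_0$. Apply (3) to $F_a$, cancel the constant factor, and substitute $\varphi_a^+=\varphi_a+\varphi_a^-$. The result is
$$\mathbf E_0\big[\varphi_a(T)(u-L)+(1-L)\varphi_a(T)^-;\ T\ge a\big]\le0.\tag{7}$$

Let $\mu_b$ be the measure with density $2(1-a)^{-3}$ on $(b,1)$ and an atom of mass $b/(1-b)^2$ at $b$. For $t\ge b$,
$$\int_{[b,t]}a\,d\mu_b=\frac{t^2}{(1-t)^2},\qquad \mu_b([b,t])=\frac1{(1-t)^2}-\frac1{1-b}.$$
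Consequently
$$\int_{[b,t]}\varphi_a(t)\,d\mu_b(a)=\frac1{1-b},$$
which does not depend on $t$. The same formulas give
$$\int_0^t\varphi_a(t)^-\,d\mu_0(a)=\int_0^{t^2}\Big(1-\frac a{t^2}\Big)d\mu_0(a)=\frac{t^2}{1-t^2}.$$
These identities also show that Fubini's theorem applies when we integrate (7) against $\mu_b$. Doing so and discarding the second term gives the first claim. Taking $b=0$ and keeping that term gives the second. ∎

Lemma 4 allows the auction to keep the item with conditional probability $L$ even when the highest bid is very large. The next lemma rules this out.

**Lemma 5.** *For each fixed $x_0>0$, uniformly over auctions with $L\le1/n$,*
$$n\,\mathbf E_0[u;\,T<x_0/n]\le\int_0^{x_0}\sigma(x)\,dx+o(1).$$

*Proof.* Let $U(\lambda)$ be the expectation of $u$ when a uniformly chosen bidder has level $\lambda$ and the other levels are independent and uniform on $(\lambda,1)$. This is a version of $\mathbf E_0[u\mid T=\lambda]$.

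Truncate $F_0$ by replacing each level $t$ with $\max(t,\lambda)$. The resulting distribution is regular. Its virtual value is $(1-\lambda)/\lambda$ at the atom and $-1$ elsewhere, and $\mathrm{OPT}\le(1-(1-\lambda)^n)/\lambda$. In (3), keep only the events that exactly one bidder, or no bidder, is at the atom. This gives
$$n(1-\lambda)^nU(\lambda)+(1-\lambda)^n-p\le L\,\frac{1-(1-\lambda)^n}\lambda.$$
By Lemma 4, $p\le L\le1/n$. Setting $\lambda=x/n$, we obtain
$$n(1-\lambda)^{n-1}U(\lambda)\le\sigma(x)+o(1)$$
uniformly for $0<x\le x_0$. Integrating over $\lambda$ finishes the proof. ∎

*Proof of Theorem 3.* By (6) and Lemma 4, $1\le(n+1)L-(1-L)\gamma_n$. Hence
$$L(n,0)\ge\frac{1+\gamma_n}{n+1+\gamma_n}>\frac1{n+1},$$
which is the first claim. For the second, split $p$ at $T=5/(4n)$. Use Lemma 4 above this point and Lemma 5 below it. Since $L\ge1/(n+1)$,
$$\frac pL\le e^{-5/4}+\int_0^{5/4}\sigma(x)\,dx+o(1).$$
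The first term is below $0.2866$. The integral equals the alternating series
$$\sum_{i\ge1}(-1)^{i-1}\frac{i\,(5/4)^{i+1}}{(i+1)\,(i+1)!},$$
whose first seven terms show that it is below $0.2333$. Now apply (6). ∎

## 4 Calibrated Reserve Auction

Order the bids as $v_1\ge\dots\ge v_n$, with quantiles $Q=q_1<\dots<q_n$. In this section, set
$$b=0.64,\qquad G(x)=\min(1,x/b),\qquad\beta(x)=\big(1-e^{-2(x-b)/3}\big)^+.$$

**Definition 1.** Let $n\ge9$ and $\theta\in(0,1)$. Put $m=\lceil\sqrt n\rceil$ and $S=mv_m$. The *$\theta$-calibrated reserve auction* draws $\xi$ uniformly from $(0,b]$. With probability $\frac\theta n\beta(S/v_2)$, it offers the highest bidder the price $\max(v_2,S/\xi)$. Otherwise, or if $v_2=0$, it offers her the price $v_2$.

This is a lookahead auction. Writing $x_i=S/v_i$, it has
$$u=\frac\theta n\,G(x_1)\,\beta(x_2).$$

**Theorem 6.** *For every $n\ge2$, $\Delta(n,0)\ge1/30$. Moreover, $\liminf_n\Delta(n,0)>0.40$.*

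The first claim comes from a sharper analysis of the auction of Fu et al.

**Lemma 7.** *Consider the lookahead auction that asks $2v_2$ with probability $1/(5n)$ and $v_2$ otherwise. Its worst-case loss is at most $(1-\pi_0)/n$, where $\pi_0=\frac{n-1}{10n(n+1)}$.*

*Proof.* Given $Q>q_*$, we can write $q_i=q_*+(1-q_*)t_i$, where the $t_i$ are the order statistics of $n$ uniform variables. By concavity, $R(q)/(1-q)$ is nondecreasing. Thus
$$\frac{v_1}{v_2}\le\frac{q_2(1-q_1)}{q_1(1-q_2)}\le\frac{t_2(1-t_1)}{t_1(1-t_2)}.$$
The right side is below $2$ when $t_1>t_2/(2-t_2)$. Given $t_2$, this has probability $(1-t_2)/(2-t_2)\ge(1-t_2)/2$. Since $\mathbf E[1-t_2]=\frac{n-1}{n+1}$, we get $\pi\ge\pi_0$.

If $Q\le q_*$, then $v_1\ge R_*/q_*$ and $v_2\le R_*/q_2$. So the item can be unsold only if $q_2<2q_*$. Given $Q$, this has probability at most $\min(1,2y)$, where $y=(n-1)q_*$. Since $\mathbf E[\varphi(Q)^+]\le\mathrm{OPT}$, inequality (5) gives
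$$n\cdot\mathrm{loss}\le e^{-y/2}(1-\pi_0)+\tfrac15\min(1,2y).$$
The right side is convex on $[0,1/2]$ and decreasing afterwards. It equals $1-\pi_0$ at $y=0$. It is smaller at $y=1/2$, because $(1-e^{-1/4})(1-\pi_0)\ge0.22\cdot0.95>1/5$. ∎

The functions $G$ and $\beta$ are chosen to satisfy the following lemma, which is proved in Appendix A. Its first inequality says that the reserve costs no more than the SPA has to spare.

**Lemma 8.** *Let $H(x)=\int_x^\infty\beta(y)e^{-y}dy$. Then $G(x)H(x)\le(1-\beta(x))\sigma(x)$ for all $x>0$. Also $H(0)\le b/2$ and $c_*:=\int_0^\infty G(x)H(x)\,dx>0.404$.*

*Proof of Theorem 6.* Lemma 7 gives $\Delta(n,0)\ge n\pi_0\ge1/30$.

For the second claim, fix $\theta<1$ and $0<c<\theta c_*$. We show that, for large $n$, the $\theta$-calibrated reserve auction satisfies
$$n\cdot\mathrm{loss}\le1-c/n\tag{8}$$
on every regular distribution. This gives $\liminf_n\Delta(n,0)\ge c_*$.

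Suppose instead that (8) fails along a sequence of markets with $n\to\infty$. The auction is scale invariant, so we normalize $R_*=1$. Passing to a subsequence, assume that $\lambda_n=nq_*$ tends to some $\lambda\in[0,\infty]$. If $\lambda=\infty$, then (5) and $u\le\theta/n$ give $n\cdot\mathrm{loss}\le\theta+o(1)$, a contradiction. So $\lambda$ is finite.

We have $v(q)\le1/q$ for all $q$, and $v(q)\ge(1-q)/q$ for $q\ge q_*$. Put $M=m/(nq_m)$ and $\bar q=\max(q_2,q_*)$. On the event $Q\le q_*$,
$$x_1\le M\lambda_n,\qquad x_2\le M\,\frac{n\bar q}{1-\bar q}.\tag{9}$$
Condition on $Q=y/n$, where $y\le\lambda_n$. The other quantiles are then i.i.d. uniform on $(y/n,1)$. Uniformly in $y$, the variable $nq_2-y$ converges in distribution to a standard exponential, and $M\to1$ in probability. Comparison with $n-1$ uniform variables on $(0,1)$ bounds the conditional mean of $M$ by $\frac{m(n-1)}{n(m-2)}\to1$. Hence $M\to1$ in $L^1$ as well, uniformly in $y$.

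*Case $0<\lambda<\infty$.* The functions $G$ and $\beta$ are bounded, continuous and nondecreasing. So (9) gives
$$n\,\mathbf E[u\mid Q=y/n]\le\theta G(\lambda)\Big[\beta(\lambda)+e^y\big(H(\lambda)-e^{-\lambda}\beta(\lambda)\big)\Big]+o(1),$$
and the coefficient of $e^y$ is nonnegative. Let $W=\mathrm{OPT}/n$. By (2), $W\le1$ and $W-e^{-\lambda}\ge\sigma(\lambda)-o(1)$. Also $\mathbf E[\varphi(Q)^+]\le nW$, and
$$\mathbf E[\varphi(Q)^+e^{nQ}]=n\int_0^{q_*}R'(q)(1-q)^{n-1}e^{nq}\,dq\le ne^{q_*}.$$
Combining these bounds with Lemma 8,
$$\mathbf E[\varphi(Q)^+u]\le\theta G(\lambda)\big[\beta(\lambda)(W-e^{-\lambda})+H(\lambda)\big]+o(1)\le\theta(W-e^{-\lambda})+o(1).$$
By (4), the other source of loss is at most $e^{-\lambda}+o(1)$. Thus
$$\mathrm{OPT}-\mathrm{Rev}\le W-(1-\theta)\sigma(\lambda)+o(1).$$
Dividing by $W$ shows that $n\cdot\mathrm{loss}$ is eventually bounded by a constant less than $1$, a contradiction.

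*Case $\lambda=0$.* Use (9) with $G(x)\le x/b$. The convergence of $M$ in $L^1$ and Lemma 8 give
$$n\,\mathbf E[u\mid Q=y/n]\le\frac{\theta\lambda_n}b\big(H(0)+o(1)\big)\le(\theta+o(1))\frac{\lambda_n}2.$$
Now condition on $Q>q_*$ instead. Then $x_i\ge M(1-q_m)\,nq_i$, and $M(1-q_m)\to1$ in probability. The pair $(nq_1,nq_2)$ converges to the law with density $e^{-z_2}$ on $0<z_1<z_2$. Hence $n\pi\ge\theta c_*-o(1)$, which exceeds $c$ for large $n$. By (5),
$$n\cdot\mathrm{loss}\le e^{-(n-1)q_*/2}\Big(1-\frac cn\Big)+(\theta+o(1))\frac{\lambda_n}2=1-\frac cn-(1-\theta-o(1))\frac{\lambda_n}2.$$
So (8) eventually holds in this case too, which is the final contradiction. ∎

## 5 Revenue Maximization with Any Number of Samples

Let $N=n+s$. Order the samples as $w_1\ge\dots\ge w_s$, with quantiles $r_1<\dots<r_s$. All implied constants in this section are absolute.

**Definition 2.** The *tested reserve auction* has integer parameters $k<j\le s/2$ and real parameters $\tau,K,\epsilon$. If
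$$w_j\ge\tau w_{2j}\qquad\text{and}\qquad w_k\ge Kw_{2j},$$
then with probability $\epsilon$ it runs the SPA with reserve $w_{2j}$. In all other cases it runs the SPA without a reserve.

The first test is evidence that the virtual value at the reserve is small compared with the reserve. The second is evidence that the reserve is small compared with the optimal revenue.

**Theorem 9.** *For all $n\ge2$ and $s\ge1$, $\Delta(n,s)=\Theta(D(n,s))$, where $D$ is given by (1).*

Requiring $\Delta(n,s)\ge cn/(1-c)$ in (1) gives the following consequence.

**Corollary 1.** *Fix $c\in(0,1)$. For large $n$, the number of samples needed by a truthful auction to reach worst-case loss $(1-c)/n$ with $n$ i.i.d. regular bidders is of order $n^3$, with constants depending on $c$.*

The proof uses three lemmas. The first supplies hard distributions, and the other two analyze auctions. Levels, $T$ and $\mathbf E_0$ are as in Section 3. Lemmas 10 and 12 are proved in Appendix B.

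**Lemma 10.** *For $a\in(0,1)$ and $\eta\in(0,1/2]$, let $F_{a,\eta}$ be the distribution whose level has density $g=f/(1-\eta a)$, where*
$$f(t)=\Big(\frac{1-\eta}{1-\eta t/a}\Big)^2\ \text{ for }t<a,\qquad f(t)=1\ \text{ for }t\ge a.$$
*It is regular and has $\mathrm{OPT}\le n$. Its virtual value $\psi(t)$ equals $\eta/a-1$ for $t<a$ and $\eta a/t^2-1$ for $t\ge a$. There is an absolute constant $C_0$ such that, for i.i.d. uniform $t_1,\dots,t_m$ and $1\le\theta\le1/\eta$,*
$$\Pr\Big[\prod_{i=1}^mg(t_i)<1/e\Big]\le\exp(-\theta+C_0ma\eta^2\theta^2).\tag{10}$$

**Lemma 11.** *Let $s\ge1$ and $k=\lceil N/n\rceil$. Suppose that the integer $j$ satisfies $k<j\le s/4$, that $0<\delta\le1/4$, and that $\nu:=2\delta(j-1)\ge1$. Then*
$$\Delta(n,s)=\Omega\Big(\min\Big\{\frac{\nu j}k,\ \ n\,e^{-16j\delta^2}(1+n/s)^{-4j}\Big\}\Big).$$

*Proof.* Use the tested reserve auction with $\tau=1/(1/2-\delta)\in(2,4]$ and $K=j/(2k)$. We choose $\epsilon$ at the end. Define
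$$r=r_{2j},\qquad X=r_j/r_{2j},\qquad Y=r_k/r_j,\qquad A=\{Q>r\}.$$
Then $X\sim\mathrm{Beta}(j,j)$ and $Y\sim\mathrm{Beta}(k,j-k)$, and $X$, $Y$ and the pair $(r,Q)$ are independent.

The event $A$ says that the $2j$ smallest of all $N$ quantiles belong to samples. Given $A$, the variable $r$ is therefore distributed as the $2j$-th smallest of $N$ uniform variables. Hence
$$\mathbf E\Big[\frac1Y\Big]=\frac{j-1}{k-1},\qquad\mathbf E\Big[\frac1r\,\Big|\,A\Big]=\frac N{2j-1},\qquad\mathbf E\Big[\frac1{r^2}\,\Big|\,A\Big]=\frac{N(N-1)}{(2j-1)(2j-2)}.$$
Since $N\le kn$ and $2\le k<j$, it follows that
$$\mathbf E\Big[\frac1r\,\Big|\,A\Big]\le n,\qquad\mathbf E\Big[\frac1{Yr}\,\Big|\,A\Big]\le n,\qquad\mathbf E\Big[\frac1{Yr^2}\,\Big|\,A\Big]\le n^2.\tag{11}$$

Put $\rho=\Pr[A]$, $h=\Pr[X\le1/\tau]$, $\mu=\epsilon h\rho$ and $y=\min(1,nq_*)$. For $x\le1/\tau$, the density $f_X$ satisfies
$$\frac{xf_X'(x)}{f_X(x)}=(j-1)\frac{1-2x}{1-x}\ge\nu.$$
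So $\Pr[X\le z/\tau]\le z^{\nu+1}h$ for $0<z\le1$. Integrating this tail bound gives
$$\mathbf E\Big[\frac1{\tau X}-1\,\Big|\,X\le\frac1\tau\Big]\le\frac1\nu.\tag{12}$$

*The cost of the reserve.* Suppose that $\varphi(Q)>0$ and the item is unsold. Then $A$ occurs, both tests pass, $r\le q_*$, and $\varphi(Q)\le\varphi(r)$. Concavity gives $R(Xr)\le R(r)-\varphi(r)r(1-X)$. The first test says that $R(Xr)\ge\tau XR(r)$. Together these imply
$$\varphi(r)(1-X)\le(1-\tau X)\,w_{2j}.$$
In particular $X<1/\tau<1/2$. The second test and (2) now yield
$$\varphi(Q)\le2(1-\tau X)\frac{w_k}K\le\frac{2\,\mathrm{OPT}}K\cdot\frac{(1-\tau X)^+}X\cdot\Big(1+\frac1{nYr}\Big).$$
By (12), the middle factor has mean at most $4h/\nu$. By (11) and $\mathbf 1\{r\le q_*\}\le\min(1,q_*/r)$,
$$\mathbf E\Big[\Big(1+\frac1{nYr}\Big)\mathbf 1\{r\le q_*\}\,\Big|\,A\Big]\le2y.$$
Independence therefore gives
$$\frac{\mathbf E[\varphi(Q)^+u]}{\mathrm{OPT}}\le\frac{16\mu y}{\nu K}.\tag{13}$$

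*The gain from the reserve.* Suppose that $nq_*\le1/32$, and condition on $A$ and $X\le1/\tau$. By Markov's inequality, $Y>4k/j$ has probability at most $1/4$. By (11) and (12), the conditional mean of $1/r_k=1/(XYr)$ is at most $8n$. So $r_k<q_*$ also has probability at most $1/4$.

Outside these two events, $R$ is nonincreasing on $[r_k,1]$. This implies $w_j/w_{2j}\ge1/X\ge\tau$ and $w_k/w_{2j}\ge1/(XY)\ge K$. It also implies $v(Q)<w_{2j}$, and we have $Q>q_*$. The item is then unsold with probability $\epsilon$. Thus $\pi\ge\mu/2$.

*The choice of $\epsilon$.* Choose $\epsilon\le1$ so that $\mu=\min\{h\rho,\ \nu K/(160n)\}$. Since $e^{-(n-1)q_*/2}\le e^{-y/4}\le1-y/5$, inequalities (5) and (13) give
$$n\cdot\mathrm{loss}\le(1-y/5)(1-\pi)+y/10.$$
This is at most $1-\mu/2$ if $y\le1/32$, and at most $1-1/320$ otherwise. Hence $\Delta(n,s)\ge n\mu/320$.

It remains to bound $\rho$ and $h$. Since $4j\le s$,
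$$\rho=\prod_{i=0}^{2j-1}\Big(1+\frac n{s-i}\Big)^{-1}\ge(1+2n/s)^{-2j}\ge(1+n/s)^{-4j}.$$
By Stirling's formula, $f_X(1/2-d)=\Theta(\sqrt j)\,(1-4d^2)^{j-1}$. For $\delta\le d\le\delta+1/(8\sqrt j)$, the last factor is at least $e^{-8jd^2}\ge e^{-16j\delta^2-1/4}$. Integrating over this interval gives $h=\Omega(e^{-16j\delta^2})$. ∎

**Lemma 12.** *For all $n\ge2$ and $s\ge1$, $L(n,s)=O(s^{-1/3})$.*

*Proof of Theorem 9.* We use the abbreviations
$$J=\frac{\ln n}{\ln(1+n/s)},\qquad\kappa=\frac sn,\qquad\ell=\ln\frac n{\sqrt\kappa}.$$
For $s\le n$ we have $D=J^2$ and $1/2<J\le\min(s,\log_2n)$. For $n\le s\le n^3$ we have $D=\Theta(\sqrt\kappa\,(1+\ell)^2)$.

**Upper bounds.** Fix a truthful auction with worst-case loss $L$, and let $p=\mathbf E_0[u]$. Let $\Lambda$ be the product of $g$ over all $N$ levels. Applying (3) to $F_{a,\eta}$ gives
$$\mathbf E_0[\Lambda\,\psi(T)^+u]\le nL.\tag{14}$$

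*A bound for all $s$.* Take $a=c/(n+s^{1/3})$ and $\eta=2a$, with $c$ a small absolute constant. Let $E$ be the event that exactly one bidder has level below $a$. It has probability at least $na/2$. On $E$ we have $\psi(T)=1$, and the bidders contribute a factor of at least $1/4$ to $\Lambda$. Independently, by (10) with $\theta=2$, the samples contribute at least $1/e$ with probability at least $1/2$. Adding $1-p\le nL$ to (14), we get
$$2nL\ge\mathbf E_0[\min(1,\Lambda);E]\ge\frac{na}{16e}.$$
So $1/L=O(n+s^{1/3})$. This settles $s>n^3$, and it shows that $1/n=O(L)$ when $s\le n^3$. By (6), it remains to prove $p=O(DL)$ in that range.

*The range $s\le n$.* Let $j=\lceil J\rceil$ and $\eta=1/(2j)$. The probability that at least $j$ samples have level below $T$ is at most $(s/N)^j\le1/n$. Also $\Pr_0[T\ge\eta/4]\le e^{-n/(8j)}\le8j/n$. Every other outcome lies in one of the events
$$E_a=\{a\le T<2a,\text{ and fewer than }j\text{ samples have level below }T\},$$
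where $a\in\{\eta/8,\eta/16,\dots\}$. On $E_a$, the distribution $F_{a,\eta}$ has
$$\psi(T)\ge\frac\eta{4a}-1\ge\frac\eta{8a},\qquad\Lambda\ge(1-\eta)^{2j}e^{n\eta a}\ge\frac14e^{n\eta a}.$$
Writing $z=n\eta a$, we obtain from (14) that $\mathbf E_0[u;E_a]\le32L\eta^{-2}ze^{-z}$. Since $ze^{-z}\le2\int_{z/2}^ze^{-x}dx$, the terms $ze^{-z}$ sum to at most $2$. Therefore
$$p\le256j^2L+\frac{8j+1}n=O(J^2L).$$

*The range $n<s\le n^3$.* If $\ell$ is below any fixed constant, then $D=\Omega(n)$ and the bound for all $s$ suffices. Otherwise take
$$a=\ell/n,\qquad\eta=\frac c{\sqrt\kappa\,\ell},\qquad\theta=2\ell,$$
with $c$ a small absolute constant. Since $N\le2s$, inequality (10) gives $\Pr_0[\Lambda<1/e]\le e^{-\ell}$. Also $\Pr_0[T\ge a]\le e^{-\ell}$. For large $\ell$ we have $\eta/a=ce^\ell/\ell^2\ge2$, so $\psi(T)\ge\eta/(2a)$ whenever $T<a$. By (14),
$$p\le2e^{-\ell}+\frac{2ea}\eta\,nL=\frac{2\sqrt\kappa}n+O(\sqrt\kappa\,\ell^2L)=O(DL).$$

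**Lower bounds.** *The range $s\le n$.* If $J<60$, Theorem 6 suffices. Otherwise apply Lemma 11 with $k=2$, $j=\lfloor J/20\rfloor$ and $\delta=1/4$. The first term of the minimum is $\Omega(J^2)$. Since $1+n/s\ge2$, the second is at least
$$n(1+n/s)^{-6j}\ge n^{0.7}=\Omega(J^2).$$

*The range $s\ge n$ with $\ell\ge100$.* Here $k\le3\kappa$. Apply Lemma 11 with $j=\lfloor\kappa\ell/20\rfloor$ and $\delta=1/(4\sqrt\kappa)$. Its hypotheses hold because $4\kappa\le j\le s/4$. The first term of the minimum is $\Omega(\sqrt\kappa\,\ell^2)$. The second is at least
$$ne^{-5j/\kappa}\ge ne^{-\ell/4}=\sqrt\kappa\,e^{3\ell/4}=\Omega(\sqrt\kappa\,\ell^2).$$

*The remaining range.* Now $s\ge s_0:=\lfloor e^{-200}n^3\rfloor$. If $s_0\ge n$, the previous case gives $\Delta(n,s)\ge\Delta(n,s_0)=\Omega(n)$. If $s_0<n$, then $n$ is bounded and Theorem 6 gives the same conclusion. This settles $s\le n^3$. For $s>n^3$, Lemma 12 gives $n+\Delta=\Omega(s^{1/3})$. Together with $\Delta=\Omega(n)$, this implies $\Delta=\Omega(s^{1/3})$. ∎

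## A Missing Proof from Section 4

*Proof of Lemma 8.* Direct integration gives
$$H(x)=e^{-x}\Big(1-\tfrac35e^{-2(x-b)/3}\Big)\ \text{ for }x\ge b,\qquad H(x)=\tfrac25e^{-b}\ \text{ for }x\le b.$$
For $x\ge b$, the first claim is equivalent to
$$\frac{e^x-1}x-e^{2(x-b)/3}\ge\frac25.$$
This holds at $x=b$, because $e^{0.64}>1.896=1+1.4\cdot0.64$. For $i\ge1$, the coefficient of $x^i$ on the left is
$$\frac1{i!}\Big(\frac1{i+1}-e^{-2b/3}(2/3)^i\Big).$$
It is nonnegative, since $(i+1)(2/3)^i\le4/3$ and $e^{-2b/3}<3/4$. So the left side is increasing, and the claim holds for all $x\ge b$.

The integral formula for $\sigma$ shows that $\sigma(x)/x$ decreases from $1/2$. For $x\le b$ we therefore have
$$G(x)H(x)=\frac xbH(b)\le\frac xb\sigma(b)\le\sigma(x).$$
Likewise $H(0)=H(b)\le\sigma(b)\le b/2$. Finally,
$$c_*=e^{-b}\Big(\frac b5+1-\frac9{25}\Big)=0.768\,e^{-0.64}>0.404.\qquad∎$$

## B Missing Proofs from Section 5

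*Proof of Lemma 10.* Let $P(t)=\int_0^tf$. Then
$$\frac{P(t)}t=\frac{(1-\eta)^2}{1-\eta t/a}\ \text{ for }t\le a,\qquad\frac{P(t)}t=1-\frac{\eta a}t\ \text{ for }t\ge a.$$
In particular $P(1)=1-\eta a$, so $g$ is a density. The revenue at level $t$ is $(P(t)/t-P(t))/P(1)$. The virtual value is therefore $(P(t)/t)'/f(t)-1$, which is the stated function $\psi$. It is nonincreasing in $t$, so the distribution is regular. Since $P(t)/t$ increases to $P(1)$, we have $R_*\le1$ and $\mathrm{OPT}\le n$.

For a uniform level, $\mathbf E[g]=1$ and $\mathrm{Var}(g)\le4\,\mathbf E[(f-1)^2]\le16a\eta^2$. Also $g\ge(1-\eta)^2$, and $(1-\eta)^{-2(\theta+2)}\le4^{2\eta(\theta+2)}\le256$. Taylor's theorem gives
$$g^{-\theta}\le1-\theta(g-1)+256\,\theta^2(g-1)^2.$$
Hence $\mathbf E[g^{-\theta}]\le\exp(4096\,a\eta^2\theta^2)$. Markov's inequality applied to $\prod_ig(t_i)^{-\theta}$ proves (10). ∎

*Proof of Lemma 12.* We use the guarded empirical reserve of Dhangwatnotai et al. (2015). Let $j=\lceil s^{2/3}\rceil$, choose $I\in\{j,\dots,s\}$ to maximize $Iw_I$, and run the SPA with reserve $w_I$.

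Let $Q'$ be the minimum of $n-1$ uniform quantiles. A reserve $v(r)$ that a bidder meets with probability $r$ earns $n\,\mathbf E[R(\min(r,Q'))]$, and the same expression at $r=q_*$ equals $\mathrm{OPT}$. Since $R$ is unimodal,
$$R(\min(r,Q'))\ge\frac{R(r)}{R_*}\,R(\min(q_*,Q')).$$
So, given the samples, the auction earns at least an $R(r_I)/R_*$ fraction of $\mathrm{OPT}$. If the reserve falls on an atom, its selling probability is at least $r_I$, which only improves this bound.

Let $Z=\max_{j\le i\le s}|(s+1)r_i/i-1|$. As $i$ decreases from $s$ to $j$, the variables $(s+1)r_i/i$ form a martingale with mean $1$ and final variance at most $1/j$. Doob's inequality gives $\mathbf E[Z]\le2/\sqrt j$. We claim that
$$R(r_I)/R_*\ge1-4Z-1/j-r_j.$$
We may assume $Z<1/4$. The choice of $I$ gives $R(r_I)\ge(1-2Z)R(r_i)$ for every $i\ge j$. If $q_*\le r_j$, concavity gives $R(r_j)\ge(1-r_j)R_*$, and the claim follows. Otherwise let $i\le s$ be the largest index with $r_i\le q_*$, and set $r_{s+1}=1$. Concavity gives
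$$\frac{R(r_i)}{R_*}\ge\frac{r_i}{r_{i+1}}\ge(1-2Z)\frac i{i+1},$$
and the claim follows again. Taking expectations, the loss is at most $8/\sqrt j+1/j+j/s=O(s^{-1/3})$. ∎
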